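\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Pad}{\mathcal{P}_{\mathrm{ad}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\Val}{{]{-}\infty,+\infty]}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Differentiability\\
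of Parametric Convex Value Functions\\
in Stochastic Multistage Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The costs of a convex multistage stochastic problem may depend on a parameter
that is fixed before operations begin. Le Franc, Carpentier, Chancelier and
De Lara have shown that differentiability in this parameter passes from the
costs to the value functions, whose gradients obey a backward recursion. Their
proof rests on subdifferential calculus. We obtain the whole theorem from one
lemma, proved by extracting a subsequence and applying the convexity inequality
twice. Neither subgradients nor directional derivatives are needed. The same
lemma yields their results on Moreau-Yosida regularization, convergence
included, once the regularization coefficient is treated as a state.
\end{abstract}

\noindent\textbf{Keywords}\enspace Dynamic programming $\cdot$ Envelope theorem
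$\cdot$ Convex marginal function $\cdot$ Moreau envelope

\section{Introduction}

A power producer who announces tomorrow's delivery profile fixes a parameter
that enters every cost of the next day's stochastic control problem. To optimize
such a parameter by a gradient method, one must know that the optimal cost has a
gradient, and how to compute it. Le Franc, Carpentier, Chancelier and
De Lara~\cite{LCCD} settle both questions for convex \emph{parametric multistage
stochastic optimization problems} (PMSOP). The purpose of this article is to
simplify the proof of their main result \cite[Theorem~3.5]{LCCD}.

We know of no other proof of that theorem, but its central step is an envelope
theorem, and these have a long history. The idea of freezing an optimal
decision, so as to touch the value function with a differentiable function, is
that of Benveniste and Scheinkman~\cite{BS}, who conclude with subgradients.
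Milgrom and Segal \cite[Corollary~3]{MS} conclude with one-sided derivatives,
and Oyama~\cite{Oyama} carries their argument over to dynamic programming in
order to avoid the separation theorem. Related statements are found
in~\cite[Appendix~A]{BK} and~\cite{CS}. The differentiability of a convex
function at a point where a smooth function touches it from above is also a
familiar tool in analysis~\cite{KK,HL}. The midpoint inequality by which we
prove it is folklore, and our compactness argument is the standard one
(compare \cite[Theorem~1.17]{RW}). We claim none of these devices as new.

Our contribution is a complete proof that needs nothing else. It is simpler than
the available ones in three respects. $(i)$~The Fr\'echet derivative is read off
its definition. This dispenses with the subdifferential calculus
of~\cite{LCCD}, and also with the theorems of convex analysis on which a proof
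modeled on~\cite{BS} or~\cite{MS} would rest. $(ii)$~The product structure of
effective domains, tracked at length in~\cite{LCCD}, is recast as a property of
functions of the parameter alone, for which stability is immediate. $(iii)$~The
regularization results of~\cite{LCCD} follow from the same lemma, with no appeal
to theorems on Moreau envelopes or on epiconvergence.

We proceed in two steps. First, in Sect.~\ref{sec:problem}, we recall the
setting. Second, in Sect.~\ref{sec:gradient}, we prove the main theorem and draw
the consequences for regularization.

\subsubsection*{Background and Notation}

\noindent\textit{Probability.} Random variables are written in bold. When $\bW$
takes finitely many values, $\supp\bW$ is the set of those having positive
probability.

\noindent\textit{Functions.} We write $\dom\varphi=\{\varphi<+\infty\}$, and call
$\varphi$ proper when this set is nonempty and $\varphi>-\infty$. The function
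$\iota_A$ equals $0$ on~$A$ and $+\infty$ elsewhere. We abbreviate lower
semicontinuous as lsc. Differentiability is meant in the sense of Fr\'echet.

\section{The Parametric Multistage Problem}
\label{sec:problem}

We describe the problem of~\cite{LCCD} in \S\ref{sec:formulation}, and its value
functions in \S\ref{sec:value}.

\subsection{Formulation}
\label{sec:formulation}

States lie in $\XX=\RR^{n_x}$, controls in $\UU=\RR^{n_u}$, noises
in~$\RR^{n_w}$ and parameters in~$\RR^{n_p}$. Given a horizon $T\geq1$, an
initial state~$x_0$ and a set $\Pad\subset\RR^{n_p}$, the \emph{upstream
problem} is
\begin{subequations}\label{eq:problem}
\begin{equation}\label{eq:upstream}
  \min_{p\in\Pad}\Phi(p),
\end{equation}
where
\begin{align}
  \Phi(p)={}&\inf_{\bU_0,\dots,\bU_{T-1}}
  \EE\Big[\sum_{t=0}^{T-1}L_t(\bX_t,\bU_t,\bW_{t+1},p)+K(\bX_T,p)\Big],
  \label{eq:criterion}\\
  &\bX_0=x_0,\quad \bX_{t+1}=f_t(\bX_t,\bU_t,\bW_{t+1}),\quad
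  \sigma(\bU_t)\subset\sigma(\bW_1,\dots,\bW_t).
\end{align}
\end{subequations}
The costs $L_t$ and $K$ take values in~$\Val$. The dynamics $f_t$ do not
involve~$p$.

\subsection{Value Functions}
\label{sec:value}

\begin{assumption}[discrete white noise]\label{as:noise}
The noises $\bW_1,\dots,\bW_T$ are independent, and each takes finitely many
values.
\end{assumption}

The \emph{parametric value functions} are given by $V_T=K$ and, for $t<T$, by
\begin{subequations}\label{eq:bellman}
\begin{align}
  Q_t(x,u;p)&=\EE\big[L_t(x,u,\bW_{t+1},p)
   +V_{t+1}\big(f_t(x,u,\bW_{t+1});p\big)\big],\\
  V_t(x;p)&=\inf_{u\in\UU}Q_t(x,u;p).\label{eq:inf}
\end{align}
\end{subequations}
They are linked to $\Phi$ by the dynamic programming
principle~\cite{Bertsekas}. This principle is part of the setting
in~\cite{LCCD}; we recall the usual verification for completeness.

\begin{proposition}\label{pr:dp}
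Let Assumption~\ref{as:noise} hold, and let all the infima in~\eqref{eq:inf} be
attained, so that no $V_t$ takes the value~$-\infty$. Then
$\Phi=V_0(x_0;\cdot)$.
\end{proposition}

\begin{proof}
Fix $p$ and controls as in~\eqref{eq:problem}. As $\bW_{t+1}$ is independent of
$(\bX_t,\bU_t)$,
\[
  \EE\big[V_t(\bX_t;p)\big]\leq\EE\big[Q_t(\bX_t,\bU_t;p)\big]
  =\EE\big[L_t(\bX_t,\bU_t,\bW_{t+1},p)\big]+\EE\big[V_{t+1}(\bX_{t+1};p)\big].
\]
Chaining these inequalities bounds $V_0(x_0;p)$ by the expected cost
in~\eqref{eq:criterion}. Equality holds when each $\bU_t$ is chosen, as a
function of~$\bX_t$, to minimize $Q_t(\bX_t,\cdot\,;p)$.
\end{proof}

\section{Gradients of the Value Functions}
\label{sec:gradient}

In \S\ref{sec:marginal}, we treat a single minimization. In
\S\ref{sec:induction}, we deduce the main theorem. The last two parts,
\S\ref{sec:regularization} and \S\ref{sec:convergence}, play no role in its
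proof: they apply the same lemma to nondifferentiable costs.

\subsection{Marginal Functions}
\label{sec:marginal}

Consider a convex function $Q$, differentiable in~$p$, and its marginal function
\begin{equation}\label{eq:marginal}
  V(x,p)=\inf_{u\in\UU}Q(x,u,p).
\end{equation}
We compare three ways of differentiating $V$ in~$p$.

\paragraph{Through subgradients.}
The argument of~\cite{BS} needs two theorems: a convex function has a
subgradient at each interior point of its domain, and it is differentiable where
this subgradient is unique \cite[Theorems~23.4 and~25.1]{Rockafellar}. The proof
in~\cite{LCCD} uses both facts, together with the formula for the
subdifferential of a marginal function.

\paragraph{Through one-sided derivatives.}
The argument of~\cite{MS} concerns a scalar parameter, and uses the existence
and the ordering of the one-sided derivatives of a convex function. For a vector
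parameter it gives partial derivatives, and a further theorem
\cite[Theorem~25.2]{Rockafellar} is needed to reach differentiability.

\paragraph{From the definition.}
Freezing a minimizer bounds the first-order remainder of~$V$ from above. By
convexity, the upper bound at~$-h$ is a lower bound at~$h$, and nothing remains
to be proved. We take this route, for the classes of functions of
\cite[Definitions~3.1--3.3]{LCCD}.

\begin{definition}
Let $\YY$ be a Euclidean space and $\cP\subset\RR^{n_p}$.
\begin{enumerate}
\item $\Gamma[\YY]$ consists of the convex lsc functions
  $\YY\times\RR^{n_p}\to\Val$.
\item $\Theta[\YY,\cP]$ consists of those $\theta\in\Gamma[\YY]$ such that
  $\dom\theta=Y\times\cP$ for some possibly empty set~$Y$, with
  $\theta(y,\cdot)$ differentiable on $\interior\cP$ for each $y\in Y$.
\item For $\YY=\XX\times\UU$, the subclasses $\Gamma_\cK$ and $\Theta_\cK$
  consist of the functions that equal $+\infty$ whenever $u$ lies outside some
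  compact set, which may depend on the function but not on~$(x,p)$.
\end{enumerate}
\end{definition}

Call a function $\RR^{n_p}\to\Val$ \emph{$\cP$-regular} if either it is
identically~$+\infty$, or it has domain~$\cP$ and is differentiable on
$\interior\cP$. The second item then reads
\begin{equation}\label{eq:sections}
  \theta\in\Theta[\YY,\cP]\iff
  \theta\in\Gamma[\YY]\text{ and every section }\theta(y,\cdot)
  \text{ is $\cP$-regular.}
\end{equation}
A finite combination of $\cP$-regular functions with positive weights is
$\cP$-regular: either one term is identically~$+\infty$, or all terms have
domain~$\cP$ and are differentiable on $\interior\cP$.

\begin{lemma}\label{le:marginal}
Let $\XX$ and $\UU$ be any Euclidean spaces, let $Q\in\Gamma_\cK[\XX\times\UU]$,
and let $V$ be given by~\eqref{eq:marginal}.
\begin{enumerate}
\item The infimum in~\eqref{eq:marginal} is attained, and $V\in\Gamma[\XX]$.
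\item If $Q\in\Theta_\cK[\XX\times\UU,\cP]$, then $V\in\Theta[\XX,\cP]$.
  Moreover, $\nabla_pV(x,p)=\nabla_pQ(x,u^*,p)$ for every $(x,p)\in\dom V$ with
  $p\in\interior\cP$ and every minimizer $u^*$ of $Q(x,\cdot,p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{1.} Let $(x_n,p_n)\to(x,p)$ with
$V(x_n,p_n)\to\alpha\in[-\infty,+\infty[$, and choose $u_n$ such that
$Q(x_n,u_n,p_n)\to\alpha$. For large~$n$, the $u_n$ lie in a compact set, so
they have a cluster point~$u$. Since $Q$ is lsc,
\[
  V(x,p)\leq Q(x,u,p)\leq\alpha .
\]
Hence $V$ is lsc. Taking $(x_n,p_n)=(x,p)$ shows that the infimum is attained if
$V(x,p)<+\infty$; otherwise, every $u$ attains it. In particular, $V>-\infty$.
The convexity inequality for~$Q$, written between $(x,u,p)$ and $(x',u',p')$
where $u$ and $u'$ are minimizers, gives the convexity of~$V$.

\textit{2.} Fix $x$ such that $V(x,\cdot)$ is not identically~$+\infty$. Then
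$\dom V(x,\cdot)=\bigcup_u\dom Q(x,u,\cdot)=\cP$. Let $p\in\interior\cP$ and
let $u^*$ be a minimizer. As $Q(x,u^*,p)=V(x,p)$ is finite, the gradient
$g=\nabla_pQ(x,u^*,p)$ exists. For small~$h$, we have
\[
  r(h):=V(x,p+h)-V(x,p)-\langle g,h\rangle
  \leq Q(x,u^*,p+h)-Q(x,u^*,p)-\langle g,h\rangle=:e(h).
\]
The function $r$ is convex, so that $r(h)+r(-h)\geq2r(0)=0$. Therefore
\[
  -e(-h)\leq-r(-h)\leq r(h)\leq e(h).
\]
Since $e(h)=o(\|h\|)$, we get $r(h)=o(\|h\|)$: the function $V(x,\cdot)$ is
differentiable at~$p$, with gradient~$g$. We conclude by~\eqref{eq:sections}.
\end{proof}

\subsection{Backward Propagation of Gradients}
\label{sec:induction}

\paragraph{One Bellman Step.}
The next statement is \cite[Theorem~3.4]{LCCD}.

\begin{theorem}\label{th:step}
Let $\bW$ take finitely many values. For each $w\in\supp\bW$, let
$f(\cdot,\cdot,w)$ be affine and let $L_w=L(\cdot,\cdot,w,\cdot)$ belong to
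$\Gamma_\cK[\XX\times\UU]$. For $\varphi\in\Gamma[\XX]$, set
\[
  \cB[\varphi](x,p)=\inf_{u\in\UU}
  \EE\big[L(x,u,\bW,p)+\varphi\big(f(x,u,\bW),p\big)\big].
\]
\begin{enumerate}
\item The infimum is attained, and $\cB[\varphi]\in\Gamma[\XX]$.
\item If all the $L_w$ belong to $\Theta_\cK[\XX\times\UU,\cP]$ and
  $\varphi\in\Theta[\XX,\cP]$, then $\cB[\varphi]\in\Theta[\XX,\cP]$. For
  $(x,p)\in\dom\cB[\varphi]$ with $p\in\interior\cP$, and every
  minimizer~$u^*$,
  \[
    \nabla_p\cB[\varphi](x,p)=\EE\big[\nabla_pL(x,u^*,\bW,p)
    +\nabla_p\varphi\big(f(x,u^*,\bW),p\big)\big].
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q(x,u,p)$ be the expectation to be minimized. It is a finite combination,
with positive weights, of the convex lsc functions $L_w(x,u,p)$ and
$\varphi(f(x,u,w),p)$, and it is infinite wherever some $L_w$ is. Thus
$Q\in\Gamma_\cK[\XX\times\UU]$. In case~\textit{2}, since $f$ does not
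involve~$p$, each section $Q(x,u,\cdot)$ is such a combination of sections of
the $L_w$ and of~$\varphi$, hence is $\cP$-regular. Both claims now follow from
Lemma~\ref{le:marginal}. The sum $Q(x,u^*,\cdot)$ can be differentiated term by
term, because each term is $\cP$-regular and finite at~$p$.
\end{proof}

\paragraph{The Multistage Problem.}
The hypotheses below are those of~\cite{LCCD}. Conditions on $f_t$ and $L_t$ are
required for all $t<T$ and all $w\in\supp\bW_{t+1}$.

\begin{assumption}[convexity]\label{as:convex}
We have $\Phi(p)<+\infty$ for some $p\in\Pad$, the mappings
$f_t(\cdot,\cdot,w)$ are affine,
$L_t(\cdot,\cdot,w,\cdot)\in\Gamma_\cK[\XX\times\UU]$ and $K\in\Gamma[\XX]$.
\end{assumption}

\begin{assumption}[differentiability in the parameter]\label{as:smooth}
For a given set $\cP\subset\RR^{n_p}$, we have
$L_t(\cdot,\cdot,w,\cdot)\in\Theta_\cK[\XX\times\UU,\cP]$ and
$K\in\Theta[\XX,\cP]$.
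\end{assumption}

We arrive at the main result, \cite[Theorem~3.5]{LCCD}.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:noise} and~\ref{as:convex}, the functions
$V_0,\dots,V_T$ are proper elements of~$\Gamma[\XX]$. If
Assumption~\ref{as:smooth} also holds, then we have the following.
\begin{itemize}
\item Each $V_t$ lies in $\Theta[\XX,\cP]$. For $p\in\interior\cP$ and
  $x\in\dom V_t(\cdot\,;p)$, its gradient is $\nabla_pK(x,p)$ if $t=T$, and
  \begin{equation}\label{eq:recursion}
    \nabla_pV_t(x;p)=\EE\big[\nabla_pL_t(x,u^*,\bW_{t+1},p)
    +\nabla_pV_{t+1}\big(f_t(x,u^*,\bW_{t+1});p\big)\big]
  \end{equation}
  if $t<T$, where $u^*$ is an arbitrary minimizer of $Q_t(x,\cdot\,;p)$.
\item The function $\Phi$ is convex and lsc, has domain~$\cP$, and is
  differentiable on $\interior\cP$. Thus, for a closed convex set
  $\Pad\subset\cP$, Problem~\eqref{eq:upstream} is convex, and its objective is
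  differentiable at every point of $\Pad\cap\interior\cP$.
\end{itemize}
\end{theorem}

\begin{proof}
Starting from $V_T=K$, apply Theorem~\ref{th:step} for $t=T-1,\dots,0$. This
gives $V_t\in\Gamma[\XX]$ and the attainment of the infima and, under
Assumption~\ref{as:smooth}, the first item. By Proposition~\ref{pr:dp},
$\Phi=V_0(x_0;\cdot)$, so $V_0$ is proper by Assumption~\ref{as:convex}. If
$V_{t+1}$ were identically~$+\infty$, the same would hold for~$V_t$; hence all
the $V_t$ are proper. Finally, $\Phi$ is a section of~$V_0$ and is not
identically~$+\infty$, so the second item follows from~\eqref{eq:sections}.
\end{proof}

\begin{remark}
In~\cite{LCCD}, the upstream problem is called differentiable for
$\Pad\subset\interior\cP$ at the start of Sect.~3, and for $\Pad\subset\cP$ in
Theorem~3.5. The latter must be read as above, since differentiability can fail
on the boundary of~$\cP$. Indeed, take $T=1$, $f_0=0$, $\Pad=\cP=[0,1]$,
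$L_0=\iota_{\{0\}}(u)+\iota_\cP(p)$, and $K(x,p)=-\sqrt p$ for $p\in\cP$, with
$K=+\infty$ elsewhere. All three assumptions hold, and $\Phi(p)=-\sqrt p$ has no
finite derivative at~$0$, even from the right.
\end{remark}

\subsection{Regularization of Nondifferentiable Costs}
\label{sec:regularization}

Following~\cite{LCCD}, we now trade Assumption~\ref{as:smooth} for a compactness
condition.

\begin{assumption}[compactness in the parameter]\label{as:compact}
The costs $L_t(x,u,w,p)$ and $K(x,p)$ equal $+\infty$ whenever $p$ lies outside
a fixed compact set.
\end{assumption}

We regard the quadratic kernel as a function of its coefficient too. This use of
the perspective function is known for a single Moreau envelope (see~\cite{FGH}
and the references there); we carry it through the Bellman equations. For
$(z,\mu)\in\RR^{n_p}\times\RR$, let
\[
  \omega(z,\mu)=\sup_{s\in\RR^{n_p}}
  \Big(\langle s,z\rangle-\frac{\mu}{2}\|s\|^2\Big)=
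  \begin{cases}
    \|z\|^2/(2\mu)&\text{if }\mu>0,\\
    \iota_{\{0\}}(z)&\text{if }\mu=0,\\
    +\infty&\text{if }\mu<0.
  \end{cases}
\]
As a supremum of linear functions, $\omega$ is convex and lsc. Set
\begin{equation}\label{eq:moreau}
  L_t^\mu(x,u,w,p)=\inf_{q\in\RR^{n_p}}\big(L_t(x,u,w,q)+\omega(p-q,\mu)\big),
\end{equation}
define $K^\mu$ from $K$ in the same way, and let $V_t^\mu$ be given
by~\eqref{eq:bellman} with these costs. For $\mu>0$, these are the lower smooth
value functions of~\cite{LCCD}. The first two claims below cover
\cite[Theorem~3.10]{LCCD}, and the third one will give convergence.

\begin{theorem}\label{th:regularization}
Let Assumptions~\ref{as:noise}, \ref{as:convex} and~\ref{as:compact} hold. For
every~$t$,
\begin{enumerate}
\item $V_t^\mu\leq V_t$ for $\mu\geq0$, with equality for $\mu=0$;
\item for $\mu>0$, the function $V_t^\mu$ is proper and belongs to
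  $\Theta[\XX,\RR^{n_p}]$, and its gradient is given by Theorem~\ref{th:main}
  with the costs $L_t^\mu$ and~$K^\mu$;
\item the function $(x,\mu,p)\mapsto V_t^\mu(x;p)$ belongs to
  $\Gamma[\XX\times\RR]$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Assumption~\ref{as:compact}, Lemma~\ref{le:marginal} applies
to~\eqref{eq:moreau}, with $q$ as the control and $(x,u,\mu)$ as the state. So
$L_t^\mu(x,u,w,p)$ is convex and lsc in $(x,u,\mu,p)$, and never
equals~$-\infty$. It is infinite for $u$ outside the compact set attached
to~$L_t(\cdot,\cdot,w,\cdot)$. The lemma applies likewise to~$K^\mu$. Now take
$(x,\mu)$ as the state of the multistage problem, with the affine dynamics
$(x,\mu,u)\mapsto(f_t(x,u,w),\mu)$. The first part of Theorem~\ref{th:step},
applied backward in time, gives claim~\textit{3}.

The choice $q=p$ shows that $L_t^\mu\leq L_t$ and $K^\mu\leq K$ for $\mu\geq0$,
and equality holds for $\mu=0$. Claim~\textit{1} follows, as the
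equations~\eqref{eq:bellman} are monotone in the costs.

Fix $\mu>0$. As a function of~$p$, the expression minimized
in~\eqref{eq:moreau} is either quadratic or identically~$+\infty$, hence is
$\RR^{n_p}$-regular. By the second part of Lemma~\ref{le:marginal}, the
regularized costs satisfy Assumption~\ref{as:smooth} with $\cP=\RR^{n_p}$. They
also satisfy Assumption~\ref{as:convex}, because lowering the costs preserves
feasibility. Theorem~\ref{th:main} then gives claim~\textit{2}.
\end{proof}

\subsection{Convergence of the Regularized Value Functions}
\label{sec:convergence}

Convergence is now just lower semicontinuity at $\mu=0$. We recover
\cite[Proposition~3.11 and Corollary~3.12]{LCCD}, without requiring the
coefficients to decrease.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:regularization}, let $\mu_n>0$ tend
to~$0$. Then $V_t^{\mu_n}$ converges pointwise and epiconverges to~$V_t$, for
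every~$t$. If $\Pad$ is compact, the values
$m_n=\min_{p\in\Pad}V_0^{\mu_n}(x_0;p)$ are lower bounds on
$\Phi^*=\inf_{\Pad}\Phi$ and tend to~$\Phi^*$, and every cluster point of a
sequence of corresponding minimizers~$p_n$ solves~\eqref{eq:upstream}.
\end{corollary}

\begin{proof}
For every sequence $(x_n,p_n)\to(x,p)$, claims~\textit{1} and~\textit{3} of
Theorem~\ref{th:regularization} give
\[
  \limsup_nV_t^{\mu_n}(x;p)\leq V_t(x;p)=V_t^0(x;p)
  \leq\liminf_nV_t^{\mu_n}(x_n;p_n).
\]
These are the two inequalities that define epiconvergence, and a constant
sequence gives pointwise convergence. If $\Pad$ is compact, minimizers $p_n$
exist by lower semicontinuity, and $m_n\leq\Phi^*$ by claim~\textit{1}. Along
any subsequence on which $p_n$ tends to some $\bar p$, we get
$\Phi^*\leq\Phi(\bar p)\leq\liminf m_n\leq\limsup m_n\leq\Phi^*$. Every
subsequence contains such a subsequence, which proves the last two assertions.
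\end{proof}

\section{Conclusion}

The differentiability theorem of~\cite{LCCD} comes down to three facts.
Compactness provides an optimal control, freezing this control bounds the
first-order remainder from above, and convexity turns that bound into a lower
one. Applied to the minimization that defines a Moreau envelope, the same facts
give the smoothness of the regularized value functions. Their convergence
follows by adding the regularization coefficient to the state.

\end{document}
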